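# Square-Root Acceleration for Sampling in the Nonconvex Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampling from $\pi\propto e^{-U}$ on $\mathbb R^d$, where $U$ is $L$-smooth and satisfies the first-order inequality for $m$-strong convexity only up to an additive defect $B$. Such targets can be multimodal. They include all potentials that are strongly convex at distances larger than $R$, for which $B\le LR^2/4$. We show that the square-root speed-up of momentum methods holds throughout this class. With $\kappa=L/m$, a velocity-jump sampler reaches total variation distance $\varepsilon$ from a cold start with $e^{5B}(\sqrt{\kappa d}+d)\,\mathrm{polylog}(d\kappa/\varepsilon)$ gradient queries. We also show that underdamped Langevin diffusion relaxes at the square root of the spectral gap of $\pi$, even when $m=0$. This rate is dimension-free, and it is optimal up to a factor $e^{O(B)}$ and an iterated logarithm. Both results follow from one isoperimetric inequality for solutions of a momentum balance equation.

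## 1 Introduction

Our problem is to sample from a density
$$\pi(x)\propto \exp(-U(x)),\qquad x\in\mathbb R^d,$$
given access to the gradient of a smooth, nonconvex potential $U$.

Cheng, Chatterji, Abbasi-Yadkori, Bartlett and Jordan [1] studied $L$-smooth potentials satisfying
$$\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge m|x-y|^2\quad\text{whenever }|x-y|>R.\tag{1}$$
They discretized the underdamped Langevin diffusion
$$dx_t=v_t\,dt,\qquad dv_t=-\nabla U(x_t)\,dt-\gamma v_t\,dt+\sqrt{2\gamma}\,dW_t,\tag{2}$$
and showed that momentum improves the dependence on dimension and accuracy. Their bound is cubic in $\kappa=L/m$ and exponential in $LR^2$. They asked for assumptions that soften the exponential factor, and for guarantees when $m=0$.

In optimization, the main purpose of momentum is to replace $\kappa$ by $\sqrt\kappa$. The same gain is now known for log-concave sampling. The standard proofs lose it once the negative curvature of $U$ is comparable to $L$, and under a log-Sobolev inequality alone it is impossible [2]. We prove that it persists under (1), and under a weaker assumption.

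**Theorem 1 (informal).** *Suppose that $U$ is $L$-smooth and that, for all $x,y$,*
$$U(y)\ge U(x)+\langle\nabla U(x),y-x\rangle+\tfrac m2|y-x|^2-B.$$
*If $m>0$, then $\widetilde O\big(e^{5B}(\sqrt{\kappa d}+d)\big)$ gradient queries suffice to sample from $\pi$ to high accuracy from a cold start. For every $m\ge0$, the diffusion (2) with suitable friction relaxes in time $e^{O(B)}\lambda^{-1/2}$, up to an iterated logarithm, where $\lambda$ is the spectral gap of $\pi$.*

The precise statements are Theorems 3 and 4. They address both questions of [1]. The defect $B$ can be of order one while $LR^2$ is of order $\kappa$, and Corollary 5 treats $m=0$.

**Related work:** Coupling arguments give convergence of (2) for nonconvex potentials [1, 3, 4], but not at the accelerated rate. Cao, Lu and Wang [5] proved the $L^2$ rate $\sqrt\lambda$ for convex $U$. When $\nabla^2U\succeq-L_-I$, their rate is of order $\lambda/\sqrt{\lambda+L_-}$. Eberle and Lörler [6] showed that a square root is the largest possible gain. Lu [7] and Li and Lu [8] obtained entropic versions for convex potentials.

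For strongly log-concave targets, $\widetilde O(\sqrt\kappa\,d^{1/4})$ queries suffice from a warm start [9, 10]. Cold-start bounds include $\widetilde O(\sqrt\kappa\,d)$ [11] and $\widetilde O(\kappa^{6/7}d^{1/4})$ [10]. The nonconvex extension in [10] costs $\widetilde O(\sqrt{L/\lambda}\sqrt{1+L_-/\lambda}\,d^{1/4})$, which is linear in $L/\lambda$ when $L_-\asymp L$.

Our targets satisfy a log-Sobolev inequality, by the perturbation argument used in [12]. The samplers of [13, 14] therefore apply, with dimension dependence $d^{1/5}$ and $d^{o(1)}$. Any guarantee that uses only this inequality is at least linear in the condition number [2]. For fixed $B$, Theorem 3 improves on all such guarantees when $\kappa\gg d$. Hit-and-run methods for approximately log-concave densities [15] can reduce the effect of conditioning by rounding, at the price of higher powers of $d$.

Our proofs borrow several ideas. Testing the momentum equation against a Brenier map is due to Lu [7], and Lemma 7 is a version of his stress estimate. Averaging over time follows [5, 8]. Stochastic localization is due to Eldan [16]. Our collision rule belongs to the family of Monmarché, Rousset and Zitt [17], and we simulate it by thinning on short windows, as in [18]. The main new step is Proposition 6, which turns an additive defect into a multiplicative constant.

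## 2 Notation, definitions and assumptions

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|$ for $L^2$ norms. The letters $c,C$ denote positive universal constants. We let $\mathcal N$ be the standard Gaussian law and put $\Pi=\pi\otimes\mathcal N$. For a probability density $f$ relative to $\pi$ or $\Pi$, let $H(f)=\int f\log f$. For $g\ge0$, let $\mathrm{Ent}_\pi(g)=\int g\log(g/\pi(g))\,d\pi$.

### 2.1 Assumptions on the potential $U$

**(A1)** The function $e^{-U}$ is integrable and $\nabla U$ is $L$-Lipschitz.

**(A2)** $\nabla U(0)=0$. This is used only for the cold start.

**(A3)** There are $m,B\ge0$ such that, for all $x,y$,
$$U(y)\ge U(x)+\langle\nabla U(x),y-x\rangle+\tfrac m2|y-x|^2-B.$$

We call $B$ the *defect*. It is unchanged by adding a convex function. An invertible affine change of variables affects only $m$.

For example, take any mixture of Gaussians with common covariance $\Sigma$, whose means have diameter at most $D$ in the norm $|\Sigma^{-1/2}\cdot|$. The gradient is $\nabla U(x)=\Sigma^{-1}(x-a(x))$, where $a(x)$ lies in the convex hull of the means. With $r=|\Sigma^{-1/2}(y-x)|$, this gives
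$$U(y)-U(x)-\langle\nabla U(x),y-x\rangle\ge \tfrac12r^2-Dr\ge\tfrac14r^2-D^2.$$
So (A3) holds with $B=D^2$ and $m=1/(2\|\Sigma\|_{\rm op})$. In contrast, two equal components at distance $D=4$ along the narrowest axis force $LR^2\ge c\kappa$ in (1). To see this, take a pair of points that violates monotonicity and separate it along the widest axis.

### 2.2 Functional inequalities

We say that $\pi$ satisfies $\mathrm{PI}(\lambda)$ if $\lambda\,\mathrm{Var}_\pi(f)\le\int|\nabla f|^2d\pi$ for all smooth $f$. The largest such $\lambda$ is the spectral gap $\lambda_1$.

**Lemma 2.** *Assume (A1).*

1. *Condition (1), with any $m\ge0$, implies (A3) with $B=LR^2/4$.*
2. *Under (A3), $\pi$ has all moments, and $\lambda_1\ge ce^{-2B}/\|\mathrm{Cov}\,\pi\|_{\rm op}$.*
3. *Under (A3) with $m>0$, put $\lambda=me^{-B}$. Then $\pi$ satisfies $\mathrm{PI}(\lambda)$, and $W_2^2(f\pi,\pi)\le2H(f)/\lambda$ for every density $f$.*

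Our bounds involve the quantity
$$\Gamma=\Gamma(\lambda)=(2+B)^2e^{2B}\log\log(16+L/\lambda).$$

## 3 A velocity-jump sampler

The sampler moves in straight lines and receives small random kicks in the direction $-\nabla U$. Define
$$b(x)=\sqrt{Ld+|\nabla U(x)|^2},\qquad \omega(x)=\sqrt{b(x)^2+|\nabla U(x)|^2}.$$
For a velocity $v\in\mathbb R^d$ and a mark $\xi\in\mathbb R$, put
$$w=\frac{\langle v,\nabla U\rangle+b\,\xi}{\omega},\qquad (v',\xi')=(v,\xi)-\frac{2w}{\omega}\,(\nabla U,b).\tag{3}$$
This is an orthogonal reflection of $\mathbb R^{d+1}$. The *collision process* follows $\dot x=v$. Collisions with mark $\xi$ occur with intensity $\omega\,w_+\,\mathcal N(d\xi)\,dt$, and each one replaces $v$ by $v'$. Appendix D.4 shows how to simulate the process exactly from gradient queries.

> **Algorithm 1: Velocity-jump sampler**
>
> **Input:** refreshment rate $\gamma$, number of runs $n$, smoothness $L$, gradient oracle.
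>
> Draw $x\sim\mathcal N(0,I/L)$.
>
> **For** $i=1,\dots,n$: draw $v\sim\mathcal N$, run the collision process from $(x,v)$ for an independent exponential time of rate $\gamma$, and let $x$ be the final position.
>
> **Output** $x$.

**Theorem 3.** *Assume (A1)–(A3) with $m>0$, and let $0<\varepsilon\le1/2$. Set*
$$\lambda=me^{-B},\qquad \ell=(1+B)\log\frac{2d\kappa}{\varepsilon},\qquad \gamma=\min\Big\{\sqrt\lambda,\ \frac1\ell\sqrt{\frac Ld}\Big\},\qquad n=\lceil C\Gamma^2\ell^2\rceil .$$
*Then the output of Algorithm 1 is within $\varepsilon$ of $\pi$ in total variation. The expected number of gradient queries is at most*
$$Ce^{5B}\big(\sqrt{\kappa d}+d\big)\log^5\frac{2d\kappa}{\varepsilon}.$$

Under the assumptions of [1], the cost is therefore $\widetilde O\big(e^{5LR^2/4}(\sqrt{\kappa d}+d)\big)$. The proof is in Appendix D.

## 4 Underdamped Langevin diffusion

For the diffusion itself, the rate is dimension-free and strong convexity is not needed. Let $\mu_t$ be the law of $(x_t,v_t)$ in (2).

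**Theorem 4.** *Assume (A1), (A3) with $m\ge0$, and $\mathrm{PI}(\lambda)$. Take $\gamma=\sqrt\lambda$. Then*
$$\chi^2(\mu_t\,|\,\Pi)\le2\exp\Big(-\frac{c\sqrt\lambda\;t}{\Gamma^2\log\Gamma}\Big)\,\chi^2(\mu_0\,|\,\Pi).$$
*Suppose also that (A2) holds, that $m>0$ and $\lambda=me^{-B}$, and that $\mu_0=\mathcal N(0,I/L)\otimes\mathcal N$. Then, for $0<\varepsilon\le1/2$,*
$$\mathrm{TV}(\mu_t,\Pi)\le\varepsilon\quad\text{for all}\quad t\ge Ce^{5B}m^{-1/2}\log^3(2d\kappa/\varepsilon).$$

Let $t_{\rm rel}$ be the first time by which $\chi^2$ has fallen by a factor $4$ for every initial law.

**Corollary 5.** *Assume (A1) and (A3) with $m=0$, and let $\sigma^2=\|\mathrm{Cov}\,\pi\|_{\rm op}$. For every friction, $t_{\rm rel}\ge\lambda_1^{-1/2}\ge\sigma$. For a suitable friction,*
$$t_{\rm rel}\le Ce^{6B}\sigma\,\big(\log\log(16+L\sigma^2)\big)^3.$$

The upper bound combines Theorem 4 with Lemma 2. The lower bound is the observation of [6]. In equilibrium, $\mathbb E|f(x_t)-f(x_0)|^2\le t^2\int|\nabla f|^2d\pi$. Hence the semigroup has norm at least $1-\lambda_1t^2/2$ on centered functions.

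The exponential factor in $B$ cannot be avoided, and it must multiply $m^{-1/2}$. The equal mixture of $\mathcal N(\pm a/\sqrt{2m},\,1/(2m))$ satisfies (A3) with $B=4a^2$. In equilibrium the origin is crossed at rate at most $\sqrt m\,e^{-a^2/2}$, whatever the friction. Thus $t_{\rm rel}\ge ce^{B/8}/\sqrt m$.

### 4.1 Balanced triples

Both processes obey a momentum balance law, which we now isolate. The dimension here is arbitrary.

Let $g\ge0$ be a bounded function, $P\in L^2(\pi)$ a field of positive semidefinite matrices, and $j\in L^2(\pi)$ a vector field. We call $(g,P,j)$ *balanced* if
$$\int\big[\mathrm{tr}(P\nabla X)-g\langle\nabla U,X\rangle+\langle j,X\rangle\big]\,d\pi=0\tag{4}$$
for every smooth, compactly supported vector field $X$. One may think of $g$ as a density, $P$ as its pressure tensor and $j$ as a friction force. The triple $(1,I,0)$ is balanced. Under (A1) and (A3), a cutoff extends (4) to all smooth $X$ with bounded Jacobian.

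### 4.2 An isoperimetric inequality

The next result says that a gas with nearly equilibrium pressure and little friction cannot stay confined to a set.

**Proposition 6.** *Assume (A1), (A3) with $m\ge0$, and $\mathrm{PI}(\lambda)$. If $(g,P,j)$ is balanced and $g\le1$, then every Borel set $A$ satisfies*
$$\pi(A)\pi(A^c)\le C\,\Gamma\int\Big[(g-1_A)^2+|P-gI|^2+\frac{|j|^2}{\lambda}\Big]d\pi .$$

### 4.3 Proof sketch

Testing (4) against an optimal transport map bounds the entropy of $g$, with an additive error $B$. For $g\approx1_A$ the entropy is $\log(1/\pi(A))$ per unit mass. The bound is therefore useful only when $\pi(A)\ll e^{-B}$.

To reach all sets, we multiply $\pi$ by a random Gaussian factor of growing precision. This preserves the defect and changes (4) in a controlled way. We stop when $A$ has measure exactly $e^{-B-2}$, where the transport bound applies. If that does not happen, we stop once the measure is strongly log-concave, where there is no defect. The iterated logarithm is the cost of evaluating a Brownian motion at this stopping time.

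Now start either process from $1_A$. If it stayed close to an indicator for long, its velocity moments would contradict Proposition 6. This gives a conductance bound, and Cheeger's inequality gives contraction in $L^2$. For a cold start, the transport bound first brings the entropy down to $O(1+B)$ in logarithmically many rounds.

## 5 Discussion

Negative curvature does not by itself prevent acceleration. If the tangent planes of $U$ lie below its graph up to a bounded error, the square-root speed-up survives, for the diffusion and in the number of gradient queries.

Several questions remain. We have not optimized the constants in the exponents, and we do not know whether the iterated logarithm is needed. For $\kappa\le d$, Theorem 3 does not improve on [13, 14], and it would be valuable to combine $\sqrt\kappa$ with their dependence on dimension. Finally, (A3) constrains gradients as well as values. Our argument does not cover arbitrary bounded perturbations of a convex function.

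## References

1. X. Cheng, N. Chatterji, Y. Abbasi-Yadkori, P. Bartlett, M. Jordan. Convergence rates for Langevin Monte Carlo in the nonconvex setting. arXiv:1805.01648.
2. H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
3. A. Eberle, A. Guillin, R. Zimmer. Couplings and quantitative contraction rates for Langevin dynamics. *Ann. Probab.*, 2019.
4. K. Schuh, P. Whalley. Convergence of kinetic Langevin samplers for non-convex potentials. arXiv:2405.09992.
5. Y. Cao, J. Lu, L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.*, 2023.
6. A. Eberle, F. Lörler. Non-reversible lifts of reversible diffusion processes and relaxation times. *Probab. Theory Related Fields*, 2024.
7. J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.
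8. Li and Lu. Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics. Preprint, 2026.
9. F. Chen, S. Chewi, J. Lu, M. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.
10. B. Yuan, W. Guo, Y. Chen. Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248.
11. J. Lu, Y. Luo. Entropy hypocoercivity and query complexity for the bouncy particle sampler. arXiv:2610.25354.
12. Y.-A. Ma, Y. Chen, C. Jin, N. Flammarion, M. Jordan. Sampling can be faster than optimization. *PNAS*, 2019.
13. F. Chen, S. Chewi, J. Lu, M. Zhang. High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710.
14. W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
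15. A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*, 2015.
16. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
17. P. Monmarché, M. Rousset, P.-A. Zitt. Exact targeting of Gibbs distributions using velocity-jump processes. *Stoch. PDE: Anal. Comput.*, 2023.
18. J. Lu, Y. Luo. Windowed thinning and query complexity for the bouncy particle and Zigzag samplers. arXiv:2607.28413.
19. P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
20. C. Villani. *Topics in Optimal Transportation*. AMS, 2003.
21. Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
22. G. Lawler, A. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. Amer. Math. Soc.*, 1988.

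# Appendix

Appendix A proves Lemma 2, and Appendix B proves Proposition 6. Appendix C converts conductance and entropy estimates into mixing bounds. Appendices D and E prove Theorems 3 and 4.

## A Proof of Lemma 2

Fix $x$ and a unit vector $e$, and let $k(r)=\langle\nabla U(x+re)-\nabla U(x),e\rangle-mr$. Then $k(0)=0$, $k\ge0$ on $[R,\infty)$, and $-L-m\le k'\le L-m$. On $[0,R]$ we therefore have
$$k(r)\ge-\min\{(L+m)r,\ (L-m)(R-r)\}.$$
Integrating gives $\int_0^sk\ge-(L^2-m^2)R^2/(4L)$ for every $s$. This proves part 1.

Let $V(y)$ be the supremum over $x$ of the right side of (A3). Then $V$ is $m$-strongly convex and $V\le U\le V+B$. So $\pi$ and $\nu\propto e^{-V}$ have densities within a factor $e^B$ of each other. In particular, $\pi$ has all moments and $\mathrm{Cov}\,\nu\preceq e^B\mathrm{Cov}\,\pi$. By the Holley–Stroock principle, passing from $\nu$ to $\pi$ loses at most $e^B$ in the Poincaré and log-Sobolev constants.

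The Kannan–Lovász–Simonovits bound, whose proof is presented in [19], states that $\lambda_1(\nu)\ge c/\|\mathrm{Cov}\,\nu\|_{\rm op}$ for log-concave $\nu$. This gives part 2. We use that bound only in Corollary 5.

If $m>0$, the Bakry–Émery criterion gives $\nu$ log-Sobolev constant $m$, so $\pi$ has log-Sobolev constant $me^{-B}$. This implies the Poincaré inequality and, by the Otto–Villani theorem, the transport inequality in part 3 [20, Chapter 9]. ∎

## B Proof of the isoperimetric inequality

### B.1 A transport estimate

Let $\psi(s)=s-1-\log s$. For a positive definite matrix $\Theta$, let $\Psi(\Theta)=\mathrm{tr}\,\psi(\Theta)$.

**Lemma 7.** *Assume (A1) and (A3). Let $(g,P,j)$ be balanced, with $g>0$ and $P\succ0$. Let $f$ be a probability density relative to $\pi$, bounded above and away from zero. Let $T$ be the Brenier map from $f\pi$ to $\pi$. Then*
$$\int g\log f\,d\pi\le\int\Big[Bg+g\,\Psi(P/g)+|j|\,|T-x|-\frac m2\,g\,|T-x|^2\Big]d\pi.$$

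*Proof.* By the theorems of Brenier and McCann [20, Chapters 2 and 4], $T=\nabla\varphi$ for a finite convex function $\varphi$. Its Alexandrov Hessian $\nabla T$ satisfies
$$\log f=\log\det\nabla T+U-U\circ T\quad\text{a.e.}\tag{5}$$
Also $T\in L^2(\pi)$, because $f$ is bounded below.

For large $r$, let $\varphi_r(x)=\inf_y\{\varphi(y)+r|x-y|\}$. This function is convex and $r$-Lipschitz, and $|\nabla\varphi_r|\le|T|$ a.e. It agrees with $\varphi$ on any given ball once $r$ is large.

Mollify $\nabla\varphi_r$ to obtain a field $\widetilde T$, and use $X=\widetilde T-x$ in (4). Remove the mollification and then let $r\to\infty$. Fatou's lemma applies to $\mathrm{tr}(P\nabla\widetilde T)\ge0$, and dominated convergence applies to the other terms. We obtain
$$\int\big[\mathrm{tr}\big(P(\nabla T-I)\big)-g\langle\nabla U,T-x\rangle+\langle j,T-x\rangle\big]d\pi\le0.$$
For positive definite $\Theta$ and $M$, the inequality $\Psi(\Theta^{1/2}M\Theta^{1/2})\ge0$ reads
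$$\mathrm{tr}\big(\Theta(M-I)\big)\ge\log\det M-\Psi(\Theta).$$
Use this with $\Theta=P/g$ and $M=\nabla T$. By (A3),
$$-\langle\nabla U,T-x\rangle\ge U-U\circ T+\tfrac m2|T-x|^2-B.$$
The claim now follows from (5). ∎

When $m>0$ and $\inf g>0$, the choice $f=g/\pi(g)$ gives
$$\mathrm{Ent}_\pi(g)\le\int\Big[Bg+g\,\Psi(P/g)+\frac{|j|^2}{2mg}\Big]d\pi.\tag{6}$$
For a general balanced triple and $\eta>0$, apply (6) to $(g+\eta,P+\eta I,j)$. Since $\psi(s)\le(s-1)^2/s$ and $P\succeq0$, we get
$$\mathrm{Ent}_\pi(g+\eta)\le B\,\pi(g+\eta)+\frac1\eta\int\Big[|S|^2+\frac{|j|^2}{2m}\Big]d\pi,\qquad S:=P-gI.\tag{7}$$

### B.2 Proof of Proposition 6

**Step 1: localization.** Draw $x\sim\pi$ and an independent Brownian motion $W$. Put $\theta_t=tx+W_t$, and let $\mathcal F_t$ be the filtration of $\theta$. The conditional law of $x$ given $\mathcal F_t$ is
$$\pi_t(dy)\propto e^{\langle\theta_t,y\rangle-t|y|^2/2}\,\pi(dy).$$
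Its potential satisfies (A3) with parameters $(t,B)$. For $t>L$ it also satisfies (A3) with parameters $(t-L,0)$.

Multiplying the test field in (4) by the Gaussian factor shows that $(g,P,j_t)$ is balanced for $\pi_t$, where
$$j_t(y)=j(y)+S(y)(\theta_t-ty).$$
Set $t_1=2L+\lambda$ and
$$e_t=\int\big[(g-1_A)^2+|S|^2+|j_t|^2/t\big]\,d\pi_t .$$

Let $\tau\in[\lambda,t_1]$ be any $\mathcal F_t$-stopping time. By optional stopping, $\pi_\tau$ is the law of $x$ given $\mathcal F_\tau$. Moreover $j_\tau(x)=j(x)+S(x)W_\tau$. Conditioning on $x$ and diagonalizing $S(x)$ gives
$$\mathbb E\frac{|S(x)W_\tau|^2}{\tau}\le\int|S|^2d\pi\cdot\mathbb E\sup_{\lambda\le t\le t_1}\frac{(W^1_t)^2}{t},$$
where $W^1$ is a scalar Brownian motion. On an interval $[s,2s]$, the supremum exceeds $u$ with probability at most $2e^{-u/4}$. A union bound over $\lceil\log_2(t_1/\lambda)\rceil$ such intervals yields
$$\mathbb Ee_\tau\le C\log\log(16+L/\lambda)\int\big[(g-1_A)^2+|S|^2+|j|^2/\lambda\big]d\pi.\tag{8}$$

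**Step 2: two local bounds.** The process $N_t=\pi_t(A)$ is a continuous martingale. Put
$$\delta=e^{-B-2},\qquad \eta=\frac{\delta}{12(B+2)},$$
so that $1\le\log(1/\eta)\le3(B+2)$. We claim that
$$N_t=\delta\quad\Longrightarrow\quad e_t\ge\eta^2.\tag{9}$$

Suppose that $N_t=\delta$ and $e_t<\eta^2$. Then $\int|g-1_A|\,d\pi_t<\eta$, so $Z=\pi_t(g+\eta)$ lies in $[\delta,e^{-B-1}]$. The function $(g+\eta)\log(g+\eta)$ is at least $-|g-1_A|$ on $A$. On $A^c$ it is at least $-(|g-1_A|+\eta)\log(1/\eta)$. Its integral is therefore at least $-2\eta\log(1/\eta)$. Applying (7) to $\pi_t$ gives
$$\delta\le Z\Big(\log\frac1Z-B\Big)\le2\eta\log\frac1\eta+\eta\le9(B+2)\eta=\frac34\delta.$$
This contradiction proves (9).

At time $t_1$, use (7) with defect $0$, strong convexity $t_1-L\ge t_1/2$, and $1$ in place of $\eta$. Since $0\le g\le1$, we have $\mathrm{Var}(g)\le4\,\mathrm{Ent}(1+g)$. Hence
$$N_{t_1}(1-N_{t_1})\le2\,\mathrm{Var}_{\pi_{t_1}}(g)+2\int(g-1_A)^2d\pi_{t_1}\le8e_{t_1}.\tag{10}$$

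**Step 3: stopping.** Let $\tau$ be the first time in $[\lambda,t_1]$ at which $N_t=\delta$, and let $\tau=t_1$ if there is none. By (9) and (10),
$$N_\tau(1-N_\tau)\le\delta\eta^{-2}e_\tau .$$
If $N_\lambda\le\delta$, then $N_\tau\le\delta$, so $N_\tau(1-N_\tau)\ge(1-\delta)N_\tau$. If $N_\lambda>\delta$, then $N_\tau\ge\delta$, so $N_\tau(1-N_\tau)\ge\delta(1-N_\tau)$. In both cases, optional stopping gives
$$\mathbb E[N_\tau(1-N_\tau)\mid\mathcal F_\lambda]\ge\delta N_\lambda(1-N_\lambda).$$
Therefore
$$\mathbb E[N_\lambda(1-N_\lambda)]\le\eta^{-2}\,\mathbb Ee_\tau.\tag{11}$$

**Step 4: the interval $[0,\lambda]$.** We need the variance contraction of [21], whose proof we include. Write $N_\lambda=h(\theta_\lambda)$ and $k(y)=\mathbb E\,h(\lambda y+W_\lambda)$. Then $\nabla k(y)=\mathbb E[h(\lambda y+W_\lambda)W_\lambda]$, so
$$|\nabla k(y)|^2\le\lambda\,\mathrm{Var}(N_\lambda\mid x=y).$$
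By $\mathrm{PI}(\lambda)$ and the law of total variance, $\mathrm{Var}_\pi k\le\mathrm{Var}\,N_\lambda-\mathrm{Var}_\pi k$. Since $\mathrm{Var}\,N_\lambda=\mathrm{Cov}_\pi(k,1_A)$, Cauchy–Schwarz gives $\mathrm{Var}\,N_\lambda\le\frac12\pi(A)\pi(A^c)$. Thus
$$\mathbb E[N_\lambda(1-N_\lambda)]=\pi(A)\pi(A^c)-\mathrm{Var}\,N_\lambda\ge\tfrac12\pi(A)\pi(A^c).$$
Combining this with (11) and (8) proves the proposition. ∎

## C From conductance to mixing

**Lemma 8.** *Consider a Markov kernel that preserves a probability measure $\nu$, and let $K$ be its action on densities relative to $\nu$. Suppose that*
$$\nu(A)-\|K1_A\|^2\ge\phi\,\nu(A)\nu(A^c)\quad\text{for all }A.$$

1. *Every $f$ with mean zero satisfies $\|Kf\|^2\le(1-\phi^2/8)\|f\|^2$.*
2. *Let $M\ge1$, $0<\varepsilon\le1/2$ and $\bar M=4M/\varepsilon$. Suppose that every density with $1/2\le f\le\bar M$ satisfies*
$$H(Kf)\le C_0(1+B)+C_0\big(H(f)-H(Kf)\big),\tag{12}$$
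*with $C_0$ universal. Then every density $f\le M$ satisfies $\mathrm{TV}\big((K^nf)\nu,\nu\big)\le\varepsilon$ for*
$$n\ge C\log(2/\varepsilon)\big[\log\log\bar M+(1+B)\phi^{-2}\big].$$

*Proof.* The operator $K^*K$ is a reversible Markov operator, and $\langle1_{A^c},K^*K1_A\rangle=\nu(A)-\|K1_A\|^2$. Cheeger's inequality [22, Theorem 2.1] states that the assumed lower bound on this flow gives a spectral gap of at least $\phi^2/8$. This is part 1.

Put $B'=C_0(1+B)$. Inequality (12) says that
$$H(Kf)-B'\le\frac{C_0}{1+C_0}\,\big(H(f)-B'\big).$$
Since $K$ preserves pointwise bounds, $n_1=\lceil C\log\log\bar M\rceil$ steps bring the entropy below $B'+1$.

Given any density $f\le\bar M$, apply this to $(f+1)/2$. With $G=e^{4(B'+2)}$, Markov's inequality shows that $K^{n_1}f$ has at most half of its mass on $\{K^{n_1}f>2G\}$. Hence $K^{n_1}f=\frac12f_1+\frac12f_2$, where $f_1\le4G$ and $f_2\le2\|f\|_\infty$ are densities.

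Start from $f\le M$ and repeat this decomposition on the second part, for $\lceil\log_2(2/\varepsilon)\rceil$ rounds in all. The second part stays below $\bar M$ throughout. We obtain a mixture of a density bounded by $4G$ and a remainder of weight at most $\varepsilon/2$. By part 1, a further $C\phi^{-2}\log(G/\varepsilon)$ steps bring the first component within $\varepsilon/2$ of $\nu$. ∎

We will use the following bound on the initial density. Under (A1)–(A3),
$$\tfrac m2|x|^2-B\le U(x)-U(0)\le\tfrac L2|x|^2 .\tag{13}$$
So for $m>0$, the density of $\mathcal N(0,I/L)$ relative to $\pi$ is at most $M=e^B\kappa^{d/2}$. For this $M$, we have $\log(2\bar M)\le Cd\ell$ and $\log\log\bar M\le C\ell$.

## D Proofs for the velocity-jump sampler

For fixed $x$, let $\mathsf E$ denote expectation over a standard Gaussian $(v,\xi)$, and $\mathsf E_\xi$ expectation over $\xi$ alone. The reflection (3) preserves this Gaussian and changes the sign of $w$. Also $\omega\,\mathsf E_\xi w=\langle v,\nabla U\rangle$. We write $F'=F(x,v')$. The choice of $\gamma$ ensures that
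$$\gamma^2\le\lambda,\qquad \omega/\gamma\ge d\ell.\tag{14}$$

### D.1 One run

The generator of the collision process is
$$\mathcal A\varphi=\langle v,\nabla_x\varphi\rangle+\omega\,\mathsf E_\xi[w_+(\varphi'-\varphi)].$$
Since $|v'|^2\le|v|^2+\xi^2$, the ratio $\mathcal A\varphi/\varphi$ is bounded above for $\varphi=1+|x|^2+|v|^2$. So the process does not explode.

The forward equation for densities relative to $\Pi$ is
$$\partial_tF=-\langle v,\nabla_xF\rangle+\omega\,\mathsf E_\xi[w_-(F'-F)].$$
The density of the process is its minimal nonnegative solution, and $F\equiv1$ is a solution. Thus $\Pi$ is subinvariant, and it is invariant because no mass is lost.

Start a run from a bounded density $f_0(x)$. Let $F(x,v)$ be the density at its end, and put $f=\mathsf EF=Kf_0$. Then $\inf f_0\le F\le\sup f_0$, and in the sense of distributions
$$\gamma(F-f_0)+\langle v,\nabla_xF\rangle=\omega\,\mathsf E_\xi[w_-(F'-F)].\tag{15}$$
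This equation shows that $\langle v,\nabla_xF\rangle$ is a function of polynomial growth. That justifies the chain rule and the integrations by parts below. We record three consequences.

*Dissipation.* For convex $\Phi$, let $D_\Phi(p,q)=\Phi(p)-\Phi(q)-\Phi'(q)(p-q)$. Multiply (15) by $\Phi'(F)$ and use
$$\int\langle v,\nabla_x\Phi(F)\rangle\,d\Pi=\int\omega\,\mathsf E[w\,\Phi(F)]\,d\pi=\int\omega\,\mathsf E\big[w_-(\Phi(F')-\Phi(F))\big]d\pi.$$
After one more reflection, this gives
$$\int\Phi(f_0)\,d\pi-\int\Phi(F)\,d\Pi=\int D_\Phi(f_0,F)\,d\Pi+\frac1\gamma\int\omega\,\mathsf E[w_+D_\Phi(F,F')]\,d\pi.\tag{16}$$

*Balance.* We have $\mathcal A\langle v,X\rangle=\langle v,\nabla X\,v\rangle-2\mathsf E_\xi[w_+^2]\langle\nabla U,X\rangle$. Testing (15) against $\langle v,X(x)\rangle$ therefore shows that the following triple is balanced:
$$g=\mathsf E[2w_+^2F],\qquad P=\mathsf E[vv^\top F],\qquad j=-\gamma\,\mathsf E[vF].\tag{17}$$
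Since $\mathsf E[2w_+^2]=1$, the function $g$ obeys the same pointwise bounds as $F$.

*Comparison of $g$ and $f$.* By (3), $\mathsf E[w_+F\xi']=\mathsf E[w_+F\xi]-(b/\omega)g$. By reflection, $\mathsf E[w_+F'\xi']=\mathsf E[w_-F\xi]$. Also $\mathsf E[wF\xi]=(b/\omega)f$. Hence
$$\frac b\omega\,(f-g)=\mathsf E[w_+(F-F')\xi'],\qquad\text{where }\ \frac b\omega\ge\frac1{\sqrt2}.\tag{18}$$

### D.2 Conductance

Take $f_0=1_A$ and $\Phi(s)=s^2$. By (16),
$$\mathcal E:=\pi(A)-\|f\|^2=\|F-f\|^2+\|F-1_A\|^2+\frac1\gamma\int\omega\,\mathsf E[w_+(F-F')^2]\,d\pi.$$
Cauchy–Schwarz in (18), together with (14), gives $d\,\|f-g\|^2\le C\mathcal E$. Bessel's inequality for Hermite polynomials gives
$$|\mathsf E[vF]|^2+\tfrac12\,\big|\mathsf E[(vv^\top-I)F]\big|^2\le\mathsf E(F-f)^2.\tag{19}$$
We also have
$$|P-gI|^2\le2|P-fI|^2+2d(f-g)^2,\qquad \|g-1_A\|\le\|g-f\|+\|F-1_A\|.$$
So the integral in Proposition 6 is at most $C\mathcal E$. The conductance hypothesis of Lemma 8 therefore holds with $\phi=c/\Gamma$.

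### D.3 Entropy

Now let $f_0$ be a probability density with $1/2\le f_0\le\bar M$, and take $\Phi(s)=s\log s$. Define
$$k=\mathsf E\Big[\frac Ff\log\frac Ff\Big],\qquad D=\mathsf E[w_+D_\Phi(F,F')],\qquad h=(\sqrt f-\sqrt g)^2 .$$
Then $k\le\log(2\bar M)\le Cd\ell$. By (16) and (14),
$$\Delta:=H(f_0)-H(f)\ge\int fk\,d\pi+\frac1\gamma\int\omega D\,d\pi\ge\int(fk+d\ell D)\,d\pi.\tag{20}$$

**Lemma 9.** *Pointwise in $x$,*
$$h\le CD,\qquad \mathsf E[|w|F]\le C(f+D),\qquad g\,\Psi(P/g)\le C(fk+d\ell D).$$

*Proof.* Since $D_\Phi(p,q)\ge(\sqrt p-\sqrt q)^2$, we have
$$\mathsf E[w_-F]=\mathsf E[w_+F']\le2\mathsf E[w_+F]+2D.$$
With $\mathsf E[w_+F]\le\sqrt{fg}$, this gives
$$\mathsf E[|w|F]\le3\sqrt{fg}+2D.\tag{21}$$

Young's inequality states that $(p-q)y\le D_\Phi(p,q)+q(e^y-1-y)$. Use it in (18) with $y=\pm s\xi'$, where $0<s\le1$, and reflect the last term:
$$\frac{s}{\sqrt2}|f-g|\le D+s^2\,\mathsf E\big[w_-F\,\xi^2e^{|\xi|}\big]\le CD+Cs^2(f+g).$$
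The last step uses $|w|\le\mathsf E_\xi|w|+|\xi|$ and (21). Choosing $s=c|f-g|/(f+g)$ gives $h\le(f-g)^2/(f+g)\le CD$. The second claim follows from (21) and $g\le2f+2h$.

For the third claim, put $\vartheta=g/f$. Gaussians maximize entropy given the second moments, so $\Psi(P/f)\le2k$. Since $\mathsf Ee^{w^2/4}=\sqrt2$, the variational formula for entropy gives $\vartheta\le C(1+k)$. Hence $\log(2+\vartheta)\le C\ell$. For each eigenvalue $s$ of $P/f$,
$$\vartheta\,\psi(s/\vartheta)=\vartheta\,\psi(s)+(\vartheta\log\vartheta-\vartheta+1)+(s-1)(1-\vartheta).$$
The middle term is at most $C(\sqrt\vartheta-1)^2\log(2+\vartheta)$.

The last term is positive only when one of its factors has modulus at most one. For $p,q\ge0$ with $\min(p,q)\le1$, we have $pq\le\min(p,p^2)+\min(q,q^2)$. So the last term is at most $C\psi(s)+C(\sqrt\vartheta-1)^2$. Summing over eigenvalues and multiplying by $f$ gives
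$$g\,\Psi(P/g)\le C\big[(f+g)k+d\ell h\big].$$
We conclude using $g\le2f+2h$, $k\le Cd\ell$ and $h\le CD$. ∎

Apply Lemma 7 to the triple (17) and the density $f$. Since $|j|^2/f\le2\gamma^2fk$, Lemma 2 and (14) give
$$\int|j|\,|T-x|\,d\pi\le\sqrt{2\gamma^2\Delta}\;W_2(f\pi,\pi)\le2\sqrt{\Delta H(f)}.$$
Next, $g\ge f/2-h$ and $0\le\log(2f)\le Cd\ell$. Therefore
$$\int g\log f\,d\pi\ge\tfrac12H(f)-Cd\ell\int h\,d\pi-\int g\,d\pi .$$
Use $\int g\,d\pi\le2+2\int h\,d\pi$, the bound $1+B\le\ell$, Lemma 9 and (20). We obtain
$$\tfrac12H(f)\le2(1+B)+C\Delta+2\sqrt{\Delta H(f)}.$$
This implies (12). Lemma 8 now gives the accuracy claim in Theorem 3.

### D.4 Simulation and query count

Suppose that the process is at $(x,v)$ and that $\nabla U(x)$ is known. Put
$$r=\sqrt{L(d+|v|^2)},\qquad\bar\omega=|\langle v,\nabla U(x)\rangle|+b(x)+2r.$$
During a flight of duration at most $1/r$, each of $\langle v,\nabla U\rangle$ and $b$ changes by at most $r$. So $\omega w_+\le\bar\omega(1+|\xi|)$ along the flight.

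Draw the first point of a Poisson process with intensity $\bar\omega(1+|\xi|)\,\mathcal N(d\xi)\,dt$. Fly until that point, time $1/r$, or the end of the run, whichever comes first, and query the gradient. In the first case, perform the collision with probability $\omega w_+/(\bar\omega(1+|\xi|))$. Then repeat. By Poisson thinning, this simulates the process exactly.

Along a flight, $\bar\omega\le|\langle v,\nabla U\rangle|+b+4r$, where the right side is evaluated at the current position. The number of flights that end at time $1/r$ is at most $\int r\,dt$. Hence the expected number of queries in one run is at most
$$2+\frac C\gamma\int\big(|\langle v,\nabla U\rangle|+b+r\big)F\,d\Pi.\tag{22}$$
The total cost is linear in the initial density $f_0$. We may therefore replace $f_0$ by $(f_0+1)/2$ and lose at most a factor $2$. Then Section D.3 applies to every run.

Since $|\langle v,\nabla U\rangle|\le\omega\,\mathsf E_\xi|w|$, Lemma 9 and (20) bound (22) by
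$$2+C\Delta+\frac C\gamma\int(\omega+r)F\,d\Pi .$$
The terms $\Delta$ sum to at most $\log\bar M$ over all runs.

From (13) and $|\nabla U|^2\le2L(U-\min U)$, we get
$$\int\exp\Big(\frac{|\nabla U|^2}{4L}+\frac{|v|^2}4\Big)d\Pi\le e^B(4\kappa)^{d/2}.$$
As $F\le\bar M$, Jensen's inequality gives $\int(\omega+r)F\,d\Pi\le C\sqrt{Ld\ell}$. The expected total is thus at most
$$Cn\,\frac{\sqrt{Ld\ell}}{\gamma}\le C\,\Gamma^2\ell^{5/2}\big(e^{B/2}\sqrt{\kappa d}+d\ell\big).$$
Finally, $\Gamma^2\le C(2+B)^4e^{4B}\ell$, and the powers of $1+B$ are absorbed by a factor $e^{B/2}$. This completes the proof of Theorem 3. ∎

## E Proofs for underdamped Langevin diffusion

Rescale space and time so that $\lambda=\gamma=1$. Let $F_t$ be the density of the process relative to $\Pi$, with $F_0$ bounded. Let $\mathsf E$ integrate over $v\sim\mathcal N$, and put
$$f_t=\mathsf EF_t,\qquad J_t=\mathsf E[vF_t],\qquad Q_t=\mathsf E[vv^\top F_t].$$
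We use the standard dissipation inequalities for (2). Combined with the Gaussian Poincaré and log-Sobolev inequalities in $v$, they read
$$\|F_0\|^2-\|F_t\|^2\ge2\int_0^t\|F_s-f_s\|^2ds,\qquad H(F_0)-H(F_t)\ge2\int_0^t\big(H(F_s)-H(f_s)\big)ds.\tag{23}$$

### E.1 A balanced triple in space-time

For test functions $\varphi(x)$ and test fields $X(x)$, Itô's formula gives
$$\frac d{dt}\int f_t\varphi\,d\pi=\int\langle J_t,\nabla\varphi\rangle\,d\pi,$$
$$\frac d{dt}\int\langle J_t,X\rangle\,d\pi=\int\big[\mathrm{tr}(Q_t\nabla X)-f_t\langle\nabla U,X\rangle-\langle J_t,X\rangle\big]d\pi.$$

We represent time as the length of a Gaussian vector. For $z\in\mathbb R^3$, let $t=|z|$ and $e=z/|z|$, and put $\hat\pi=\mathcal N(0,I_3)\otimes\pi$. This measure satisfies $\mathrm{PI}(1)$. Its potential is $\max(L,1)$-smooth and satisfies (A3) with parameters $(\min(m,1),B)$.

Under $\hat\pi$, the variable $t$ has density $\rho(t)\propto t^2e^{-t^2/2}$. Let $a(t)=\rho'/\rho-1=2/t-t-1$, and note that
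$$\rho(t)\big(1+a(t)^2\big)\le Ce^{-t}.\tag{24}$$
Define
$$g=f_t,\qquad P=\begin{pmatrix}f_tI_3&eJ_t^\top\\ J_te^\top&Q_t\end{pmatrix},\qquad j=(0,\,a(t)J_t).$$
In a basis containing $e$, the matrix $P$ is the direct sum of $f_tI_2$ and $\mathsf E[(1,v)(1,v)^\top F_t]$. So $P\succeq0$.

This triple is balanced for $\hat\pi$. For a test field $Y$ in the $z$ directions, Gaussian integration by parts and the first moment equation give
$$\int f_t\,(\mathrm{div}_zY-\langle z,Y\rangle)\,d\hat\pi=-\int\langle J_t,\nabla_x\langle e,Y\rangle\rangle\,d\hat\pi,$$
which is (4). For a test field $X$ in the $x$ directions, let $u(t)=\int\langle J_t,X(te,\cdot)\rangle\,d\pi$. By the second moment equation, the left side of (4) is the average over $e$ of
$$\int_0^\infty\rho\,\big(u'+(1+a)u\big)\,dt=\int_0^\infty(\rho u)'\,dt=0.$$

### E.2 Conductance

Let $F_0=1_A$ and $\alpha=\Pi(A)$. The function $\mathcal E(t)=\alpha-\|F_t\|^2$ is nondecreasing and at most $\alpha(1-\alpha)$. Put $\mathcal V(t)=\|F_t-f_t\|^2$. Then
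$$\int g(1-g)\,d\hat\pi=\int_0^\infty\rho\,(\mathcal E+\mathcal V)\,dt.$$
Let $A'=\{g>1/2\}$, so that $(g-1_{A'})^2\le g(1-g)$. It follows that
$$\alpha(1-\alpha)=\mathrm{Var}_{\hat\pi}(g)+\int g(1-g)\,d\hat\pi\le2\,\hat\pi(A')\hat\pi(A'^c)+3\int g(1-g)\,d\hat\pi.$$
By (19), both $|P-gI|^2/2$ and $|J_t|^2$ are at most $\mathsf E(F_t-f_t)^2$. Proposition 6 and (24) therefore give
$$\alpha(1-\alpha)\le C\Gamma\int_0^\infty e^{-t}(\mathcal E+\mathcal V)\,dt.$$
By (23) and integration by parts, $\int e^{-t}\mathcal V\,dt\le\frac12\int e^{-t}\mathcal E\,dt$. So for every $t_0$,
$$\alpha(1-\alpha)\le C\Gamma\big(\mathcal E(t_0)+e^{-t_0}\alpha(1-\alpha)\big).$$
Take $t_0$ to be a sufficiently large universal multiple of $\log\Gamma$. Then $\mathcal E(t_0)\ge c\,\alpha(1-\alpha)/\Gamma$. Part 1 of Lemma 8, applied to the time-$t_0$ kernel, proves the first claim of Theorem 4.

### E.3 Entropy

For the second claim, $m\ge\lambda=1$. Let $F_0$ be a probability density with $1/2\le F_0\le\bar M$.

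Suppose that the velocity at time $t$, given the position $x$, has mean $u$ and covariance $\Sigma$. Then $\Psi(P/g)=|u|^2+\Psi(\Sigma)$. This is at most twice the relative entropy of that velocity law with respect to $\mathcal N$. So (6), applied to $\hat\pi$, gives
$$\int_0^\infty\rho\,H(f_t)\,dt\le B+\int_0^\infty\rho\,(2+a^2)\big(H(F_t)-H(f_t)\big)\,dt.$$
Using (24) and (23), we deduce that
$$\int_0^\infty\rho\,H(F_t)\,dt\le B+C\int_0^\infty e^{-t}\big(H(F_0)-H(F_t)\big)\,dt.$$
The entropy $H(F_t)$ is nonincreasing. The left side is therefore at least $(1-Ce^{-t_0})H(F_{t_0})$. The right side is at most
$$B+C\big(H(F_0)-H(F_{t_0})\big)+Ce^{-t_0}H(F_{t_0}).$$
For our choice of $t_0$, this proves (12) for the time-$t_0$ kernel.

By part 2 of Lemma 8, the mixing time in the original units is at most
$$C\lambda^{-1/2}\,\log\Gamma\,\log(2/\varepsilon)\,\big[\ell+(1+B)\Gamma^2\big]\le Ce^{5B}m^{-1/2}\log^3(2d\kappa/\varepsilon).$$
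This completes the proof of Theorem 4. ∎
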